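\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\usepackage{hyperref}

\begin{document}

\title[The critical radius]{The critical radius for equations with locally
$\sigma$-inverse monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The equation $F(u)=f$ with a locally $\sigma$-inverse monotone operator in an
infinite-dimensional real Hilbert space is considered. It is assumed that there is a
solution of norm at most $D$, that $f$ is known with error at most $\delta$, and that the
constant $\sigma$ is known on a ball $B(0,R)$, $R\ge D$, but on no larger ball. It is
proved that a discrepancy $\eta>\delta$ can be reached with a uniformly bounded number of
evaluations of $F$ if and only if $R(R+2\sigma\eta)(\eta^2-\delta^2)>D^2\eta^2$. As $R$
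decreases to the critical value, the least worst-case number of evaluations grows
logarithmically. This number is found up to a bounded additive term, and it is attained,
to the same accuracy, by a regularized iteration whose parameter is chosen by feedback.
The lower bounds hold for randomized methods as well.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the cost of solving the equation
\begin{equation}
\label{eq}
F(u)=f
\end{equation}
in a real separable Hilbert space $H$. The operator $F:H\to H$ is locally
$\sigma$-inverse monotone. This means that to every closed ball $B(0,R)$ there
corresponds a number $\sigma_R>0$ with
\begin{equation}
\label{sim}
\langle F(u)-F(v),u-v\rangle\ge\sigma_R\|F(u)-F(v)\|^2,\qquad \forall u,v\in B(0,R).
\end{equation}
Property \eqref{sim} is also called cocoercivity. It holds exactly when $I-2\sigma_RF$
is nonexpansive on the ball. Equation \eqref{eq} is supposed to be solvable, and only
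an element $f_\delta$ with $\|f_\delta-f\|\le\delta$ is available.

Iterative regularization of monotone equations is treated in \cite{BG}, \cite{HR} and
\cite{R}. For operators satisfying \eqref{sim}, Hoang \cite{Ho} studied the scheme
\begin{equation}
\label{scheme}
u_{n+1}=u_n-\gamma_n\big[F(u_n)+a_nu_n-f_\delta\big],\qquad
0<\gamma_n\le\frac{2}{\sigma_R^{-1}+2a_n},
\end{equation}
stopped by the discrepancy principle
\begin{equation}
\label{dp}
\|F(u_n)-f_\delta\|\le\eta,
\end{equation}
where $\eta=C\delta^\zeta>\delta$ and $0<\zeta\le1$. He proved that, for suitable $a_n$
and $\gamma_n$, the iterations stop if $R$ is sufficiently large. In
\cite[Section 3.2]{Ho} it is pointed out that a large $R$ forces short steps, and the
choice of $R$ is left to the user.

This suggests a question about the equation itself rather than about one scheme.
{\it On how large a ball must the constant in \eqref{sim} be known in order that some
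method reach \eqref{dp} at a guaranteed cost, and what is the least such cost?}

One might expect that any ball containing a solution will do. Indeed, in such a ball $F$
is Lipschitz with a known constant, and \eqref{dp} holds near the solution. We show that
this expectation is wrong.

When \eqref{sim} holds on all of $H$ with one constant $\sigma$, the cost is well
understood. Suppose that the data are exact and that there is a solution of norm at most
$D$. Halpern's iteration \cite{Ha} then gives the discrepancy $D/(\sigma(N+1))$ after $N$
evaluations (Lieder \cite{Li}, Kim \cite{Ki}). In high dimension no deterministic method
does better (Park and Ryu \cite{PR1}), and the optimal fixed-step methods are described
in \cite{YRG}. Inconsistent equations are studied in \cite{PR2}.

For problems constrained to a convex set, nearly optimal methods are given in \cite{Di}.
They control the residual of a variational inequality, which may vanish at a boundary
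point where the discrepancy is large. Adaptive methods such as \cite{Ma} converge under
local assumptions, with constants that depend on the region visited by the iterates.
Complexity bounds under another nonuniform assumption, the $(L_0,L_1)$-Lipschitz
condition, are obtained in \cite{RFGS}. We know of no earlier result on the size of the
ball that is needed in \eqref{sim}.

Let us state the problem precisely. Fix numbers
$$
\sigma>0,\qquad 0<D\le R,\qquad 0\le\delta<\eta .
$$
An operator $G=F-f_\delta$ is called {\it admissible} if $F$ is locally $\sigma$-inverse
monotone, \eqref{sim} holds for the given $R$ with $\sigma_R=\sigma$, and
\begin{equation}
\label{adm}
\|y\|\le D,\qquad \|G(y)\|\le\delta
\end{equation}
for some $y\in H$. The constants on larger balls are positive but are not prescribed.

A {\it method with $N$ evaluations} produces points $u_0,\dots,u_N\in H$, where $u_k$
may depend on the five numbers above and on $G(u_0),\dots,G(u_{k-1})$. The points may lie
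outside $B(0,R)$. In a randomized method $u_k$ is a measurable function of these values
and of a random seed. The method {\it succeeds} if $\|G(u_N)\|\le\eta$. Let $N_*$ be the
least $N$ for which some deterministic method succeeds on every admissible $G$, with
$N_*=\infty$ if there is no such $N$.

The answer is expressed through two numbers:
\begin{equation}
\label{qm}
q:=\frac{R}{R+2\sigma\eta},\qquad
m:=\sqrt{1-\frac{D^2}{R(R+2\sigma\eta)}}-\frac{\delta}{\eta}.
\end{equation}
One has $m>0$ if and only if $R$ exceeds the {\it critical radius}
\begin{equation}
\label{Rc}
R_c:=\sqrt{\frac{D^2\eta^2}{\eta^2-\delta^2}+\sigma^2\eta^2}-\sigma\eta .
\end{equation}
For $\dim H=\infty$ we prove that $N_*=\infty$ when $m\le0$, and that
\begin{equation}
\label{main}
\frac{\ln(1/m)-\ln(20R^2/D^2)}{\ln(1/q)}-3\le N_*\le
\frac{\ln(1/m)}{\ln(1/q)}+\frac{2R}{\sigma\eta}+2
\end{equation}
when $m>0$. The difference between these two bounds does not involve $m$. The upper bound
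is achieved by \eqref{scheme} with the largest allowed step and a feedback choice of
$a_n$. Three consequences, all for $\dim H=\infty$, are the following.
\begin{enumerate}
\item For $\eta=C\delta$, $C>1$, the critical radius tends to $CD/\sqrt{C^2-1}$ as
$\delta\to0$. For $C$ close to $1$ this is much larger than the norm of the solution.
\item If $R=D$ and $\eta=C\delta^\zeta$, then for small $\delta$ the cost is finite when
$\zeta<2/3$ and infinite when $\zeta>2/3$.
\item Locality has a price even for exact data. If $R=D$ and $\delta=0$, then
$N_*\sim\frac{D}{4\sigma\eta}\ln\frac1\eta$ as $\eta\to0$, whereas the cost in the global
case is asymptotic to $\frac{D}{\sigma\eta}$.
\end{enumerate}

Several tools are borrowed. The first stage of our scheme is Halpern's iteration. The
second stage uses the curvature of the sphere to get linear convergence while the
operator stays away from zero; for minimization problems this idea goes back to Levitin
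and Polyak \cite{LP}. The lower bound uses a resisting oracle \cite{NY}, a shift operator
as in \cite{PR1}, and the device of making the operator ignore small coordinates in order
to handle randomization \cite{WS}, \cite{CDHS}. The ingredients specific to the present
problem are the estimate on the sphere in Lemma~\ref{sphere} and the construction in
Lemma~\ref{hard} that matches it.

Section 2 contains the lemmas. The upper bound is Theorem~\ref{upper}, and
Theorem~\ref{conv} gives conditions under which the same scheme converges to the
minimal-norm solution. The lower bound is Theorem~\ref{lower}. Theorem~\ref{dim} shows
that in $\mathbb{R}^d$ the cost below the critical radius is exponential in $d$. The
three consequences are derived in Section 4.

\section{Auxiliary results}

Throughout, $B:=B(0,R)$, $P$ is the metric projection onto $B$, and
\begin{equation}
\label{not}
\varepsilon:=2\sigma\eta,\qquad \nu:=\frac{\delta}{\eta},\qquad
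\kappa:=\sqrt{1-\frac{qD^2}{R^2}},\qquad
\Delta:=R(R+\varepsilon)(1-\nu^2)-D^2 .
\end{equation}
Thus $0<\kappa<1$, $m=\kappa-\nu$, and $\Delta=R^2(\kappa^2-\nu^2)/q$. In particular,
$\Delta$ and $m$ have the same sign.

We use two classical theorems, which can be found in \cite{BC}. By Kirszbraun's theorem,
a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive
extension to the whole space. By the Baillon--Haddad theorem, an $L$-Lipschitz gradient
of a convex function on $H$ satisfies \eqref{sim} on $H$ with the constant $1/L$.

The first lemma is also known. A fixed point exists by Browder's theorem (see \cite{BC}),
the estimate is that of \cite{Li} applied to $SP$, and the convergence is proved in
\cite{Wi}.

\begin{lemma}
\label{halpern}
Let $S:B\to B$ be nonexpansive, $h_0=0$ and $h_{n+1}=\frac{n+1}{n+2}Sh_n$. Then
$$
\|h_n-Sh_n\|\le\frac{2R}{n+1},\qquad n\ge0,
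$$
and $h_n$ converges in norm to the fixed point of $S$ of minimal norm.
\end{lemma}

The next lemma explains where the number $m$ comes from.

\begin{lemma}
\label{sphere}
Let $G$ be admissible, $\|u\|=R$ and $\|G(u)\|\ge\eta$. Then
\begin{equation}
\label{sph}
\|G(u)+au\|\ge m\|G(u)\|,\qquad \forall a\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g:=G(u)$, and let $\phi$ be the angle between $u$ and $-g$. If $\phi\ge\pi/2$, then
$\|g+au\|\ge\|g\|$, and \eqref{sph} holds because $m<1$. Let $\phi<\pi/2$. Since
$\|g+au\|\ge\|g\|\sin\phi$, it is enough to prove that $\sin\phi\ge m$.

Write
$$
u=-\rho\frac{g}{\|g\|}+u^\perp,\qquad \rho=R\cos\phi,\qquad u^\perp\perp g,\qquad
\|u^\perp\|=R\sin\phi .
$$
Take $y$ from \eqref{adm} and put $z:=G(y)-g$. Then
$$
2\langle z,g\rangle\le\delta^2-\|z\|^2-\|g\|^2,\qquad
|\langle z,u^\perp\rangle|=|\langle G(y),u^\perp\rangle|\le\delta R\sin\phi .
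$$
Both $u$ and $y$ lie in $B$, so \eqref{sim} gives
$$
\sigma\|z\|^2\le\langle z,y-u\rangle\le
D\|z\|+\frac{\rho}{2\|g\|}\big(\delta^2-\|z\|^2-\|g\|^2\big)+\delta R\sin\phi .
$$
Multiply by $2/\|g\|$, put $t:=\|z\|/\|g\|$, and use $\|g\|\ge\eta$. The result is
$$
(\rho+\varepsilon)t^2-2Dt+\rho(1-\nu^2)-2\nu R\sin\phi\le0 .
$$
The discriminant of this quadratic polynomial in $t$ is therefore nonnegative. Since
$(R+\varepsilon)\cos\phi\le\rho+\varepsilon\le R+\varepsilon$, one gets
\begin{align*}
D^2&\ge(\rho+\varepsilon)\big[\rho(1-\nu^2)-2\nu R\sin\phi\big]\\
&\ge R(R+\varepsilon)\big[(1-\nu^2)\cos^2\phi-2\nu\sin\phi\big]\\
&\ge R(R+\varepsilon)\big[1-(\nu+\sin\phi)^2\big].
\end{align*}
Hence $\nu+\sin\phi\ge\kappa$. Lemma~\ref{sphere} is proved.
\end{proof}

\begin{remark}
Let $V$ solve the regularized equation $F(V)+aV=f_\delta$, $a>0$. If $m>0$ and
$\|V\|=R$, then Lemma~\ref{sphere} shows that $\|F(V)-f_\delta\|<\eta$. So the path of
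regularized solutions satisfies \eqref{dp} before it can leave $B$.
\end{remark}

\begin{lemma}
\label{contr}
Let $T:B\to H$ be nonexpansive, $x_0\in B$, $x_{k+1}=PTx_k$ and
$s_k:=\|x_{k+1}-x_k\|$. Assume that
$$
s_0\le\frac{\varepsilon}{2},\qquad \|x_k-Tx_k\|>\varepsilon,\quad 0\le k\le n .
$$
Then $\|Tx_k\|>R$ for $0\le k\le n$, and $s_n<\varepsilon q^n$.
\end{lemma}

\begin{proof}
The map $PT$ is nonexpansive, so $s_k$ does not increase. For $k\le n$ one has
$\|Tx_k-PTx_k\|>\varepsilon-s_k>0$. Therefore
\begin{equation}
\label{out}
\|Tx_k\|>R+\varepsilon-s_k>R,\qquad 0\le k\le n .
\end{equation}
For $u,v\notin B$ one has the identity
$$
\|u-v\|^2=\big(\|u\|-\|v\|\big)^2+\frac{\|u\|\,\|v\|}{R^2}\|Pu-Pv\|^2 .
$$
Apply it to $Tx_k$ and $Tx_{k+1}$, where $k<n$. By \eqref{out} and $s_{k+1}\le s_k$,
$$
s_{k+1}\le\frac{Rs_k}{R+\varepsilon-s_k}.
$$
The function $s/(\varepsilon-s)$ increases on $[0,\varepsilon)$. Consequently,
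$$
\frac{s_{k+1}}{\varepsilon-s_{k+1}}\le
\frac{Rs_k}{\varepsilon(R+\varepsilon-s_k)-Rs_k}=q\,\frac{s_k}{\varepsilon-s_k}.
$$
Since $s_0/(\varepsilon-s_0)\le1$, it follows that
$s_n\le\varepsilon q^n/(1+q^n)$. Lemma~\ref{contr} is proved.
\end{proof}

The remaining two lemmas serve the lower bounds. The first says that evaluations outside
$B$ are useless in the worst case.

\begin{lemma}
\label{wall}
For every method $\mathcal M$ with $N$ evaluations there is a method $\mathcal M'$ with
$N$ evaluations, all of whose points lie in $B$, with the following property. If $G$ is
admissible, and $\mathcal M$ succeeds with probability at least $p$ on every admissible
operator that coincides with $G$ on $B$, then $\mathcal M'$ succeeds on $G$ with
probability at least $p$.
\end{lemma}

\begin{proof}
Every admissible $G$ satisfies $\|G(u)\|\le\delta+2R/\sigma$ on $B$. Put
$L:=2\eta+2R/\sigma$. For $h>0$ define
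$$
G_h(u):=G(Pu)+\frac{u-Pu}{2\sigma}+W_h(u),
$$
where $W_h=0$ on $B$ and
$$
W_h(u):=L\min\Big(1,\frac{\|u\|-R}{h}\Big)\frac{u}{\|u\|},\qquad u\notin B .
$$

Let us check that $G_h$ is admissible. One has $G_h-W_h=(I-TP)/(2\sigma)$ with
$T=I-2\sigma G$. The map $TP$ is nonexpansive on $H$, so $G_h-W_h$ satisfies \eqref{sim}
on $H$ with the constant $\sigma$. The operator $W_h$ is the gradient of a nondecreasing
convex function of $\|u\|$. It is $L/h$-Lipschitz, because $(h/L)W_h(u)$ is the
projection of $u-Pu$ onto $B(0,h)$. Hence $G_h$ satisfies \eqref{sim} on $H$ with the
constant $\frac12\min(\sigma,h/L)$. Since $G_h=G$ on $B$, it is admissible.

Define $G_0$ by the same formula, with $W_0=0$ on $B$ and $W_0(u)=Lu/\|u\|$ outside $B$.
The value $G_0(u)$ is determined by $u$ and $G(Pu)$. Let $\mathcal M'$ run $\mathcal M$
on $G_0$, evaluating $G$ at $Pu_0,\dots,Pu_{N-1}$, and let it return $Pu_N$. For
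$u\notin B$,
$$
\|G_0(u)\|\ge L-\|G(Pu)\|>\eta .
$$
So $\mathcal M'$ succeeds on $G$ whenever $\|G_0(u_N)\|\le\eta$.

The operators $G_h$ and $G_0$ differ only in the shell $R<\|u\|<R+h$. The probability
that one of the $N+1$ points of the run on $G_0$ lies in this shell tends to zero as
$h\to0$. Outside this event the runs on $G_0$ and on $G_h$ have the same points and the
same values. Therefore $\|G_0(u_N)\|\le\eta$ with probability at least $p$.
Lemma~\ref{wall} is proved.
\end{proof}

We now construct a map that reveals one new direction per evaluation. Its displacement
exceeds $\varepsilon$ at every point of the ball that lies in the span of the revealed
directions, and yet it is compatible with an approximate fixed point of norm $D$.

\begin{lemma}
\label{hard}
Let $N\ge1$ and
\begin{equation}
\label{small}
m\le\frac{D^2}{20R^2}\,q^{N+2}.
\end{equation}
Then there exist subspaces $K_0\subset K_1\subset\dots\subset K_{N+1}$ of
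$\mathbb{R}^{N+3}$ with $\dim K_k=k$, an affine isometry $A:K_N\to K_{N+1}$ with
$A(K_k)\subset K_{k+1}$ for $0\le k\le N$, and vectors $y,w\in\mathbb{R}^{N+3}$ such that
\begin{equation}
\label{yw}
\|y\|=D,\qquad \|y-w\|\le\nu\varepsilon,
\end{equation}
and
\begin{equation}
\label{two}
\|x-Ax\|>\varepsilon,\qquad \|Ax-w\|<\|x-y\|,\qquad
\forall x\in K_N,\quad \|x\|\le R .
\end{equation}
\end{lemma}

\begin{proof}
Dividing $R$, $D$ and $\varepsilon$ by $R$, we may assume that $R=1$. Then $D\le1$,
$q^{-1}=1+\varepsilon$ and $\kappa^2=1-qD^2$. If $m<0$, we replace $\nu$ by the smaller
number $\kappa$. So we may also assume that $m\ge0$.

Let $e_0,\dots,e_{N+2}$ be an orthonormal basis, write $x_k$ for the coordinates of a
vector $x$, and put $E_k:=\operatorname{span}(e_0,\dots,e_k)$, $E_{-1}:=\{0\}$. Let
$r\in(0,1)$ be a number to be chosen, and let $s:=\sqrt{1-r^2}$. Define a linear isometry
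$U:E_N\to E_{N+1}$ by
$$
Ue_0=re_0+se_1,\qquad Ue_k=e_{k+1},\quad 1\le k\le N,
$$
and set
$$
K_k:=(I-qU)E_{k-1},\qquad Ax:=q^{-1}e_0+U(x-e_0).
$$
The map $I-qU$ is injective, so $\dim K_k=k$. If $x=(I-qU)\xi$ with $\xi\in E_{k-1}$ and
$k\le N$, then $Ax=(I-qU)(U\xi+q^{-1}e_0)\in K_{k+1}$.

{\it Let us prove the first inequality in \eqref{two}.} The vector
$$
v:=v_0e_0+\sum_{k=1}^Nq^{1-k}e_k,\qquad v_0:=\frac{qs}{1-qr},
$$
is orthogonal to $(I-qU)e_k$ for $0\le k\le N-1$, and hence to $K_N$. Let $x\in K_N$ and
$\|x\|\le1$. Then
\begin{equation}
\label{x0}
x_0\le\sqrt{1-\frac{v_0^2}{\|v\|^2}}\le1-\frac{v_0^2}{2\|v\|^2}<1 .
\end{equation}
It follows that
$$
\|Ax-x\|\ge\langle Ax-x,e_0\rangle=\varepsilon+(1-r)(1-x_0)>\varepsilon .
$$

{\it Let us choose $r$, $y$ and $w$.} Since $U$ is an isometry,
\begin{equation}
\label{Phi}
\begin{split}
\Phi(x)&:=\|x-y\|^2-\|Ax-w\|^2\\
&=\|y-e_0\|^2-\|w-q^{-1}e_0\|^2-2\ell(x-e_0),
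\end{split}
\end{equation}
where $\ell$ is the linear functional on $E_N$ given by
$$
\ell(\xi):=\langle\xi,y-e_0\rangle-\langle U\xi,w-q^{-1}e_0\rangle .
$$
We need \eqref{yw} and $\Phi(x)>0$. There are two cases.

{\it Case 1: $\kappa<Dq^{N+1}$.} Take $r=q$ and $y=w=De_0$, so that \eqref{yw} holds.
Here $v_0^2=q^2/(1-q^2)$ and $\|v\|^2=q^{2-2N}/(1-q^2)$. Thus \eqref{x0} gives
$1-x_0\ge q^{2N}/2$. Also $\ell(\xi)=(1-q)D\xi_0=\varepsilon qD\xi_0$. From \eqref{Phi}
one gets
$$
\Phi(x)=\varepsilon\big[2qD(1-x_0)-(\varepsilon+2-2D)\big]\ge
\varepsilon\big[Dq^{2N+1}-(\varepsilon+2-2D)\big].
$$
The right-hand side is positive, because
$$
D(\varepsilon+2-2D)\le\varepsilon+1-D^2=\frac{\kappa^2}{q}<D^2q^{2N+1}.
$$

{\it Case 2: $\kappa\ge Dq^{N+1}$.} Since $\kappa^2+D^2\ge1$, one has
$q^{2N+2}\le2\kappa^2$. From \eqref{small} and $\Delta=m(\kappa+\nu)/q$ one obtains
\begin{equation}
\label{Del}
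0\le\Delta\le\frac{2m\kappa}{q}\le\frac{D^2\kappa q^{N+1}}{10}\le\frac{D^2\kappa^2}{5}.
\end{equation}
Put
$$
r:=1-\frac{(1-q)D^2}{4},\qquad t:=\frac18D\kappa\,q^{N-1}(1-q)^{3/2},
$$
and
$$
y_0:=\frac{(1+q)D^2+\Delta}{2},\qquad y_k:=t(N+1-k)q^{1-k},\quad 1\le k\le N+1 .
$$
One has $\frac14(1+q)^2D^2\le\frac12(1+qD^2)=1-\frac12\kappa^2$. Also
$\Delta/(2D)\le\kappa^2/10$ by \eqref{Del}. Hence
$$
\frac{y_0^2}{D^2}\le1-\frac{\kappa^2}{2}+\frac{\kappa^2}{5}+\frac{\kappa^2}{100}
\le1-\frac{\kappa^2}{4}.
$$
Furthermore,
$$
\sum_{k=1}^{N+1}y_k^2\le t^2q^{2-2N}\sum_{j=1}^\infty j^2q^{2j-2}
=t^2q^{2-2N}\frac{1+q^2}{(1-q^2)^3}\le\frac{D^2\kappa^2}{64}.
$$
So the last coordinate $y_{N+2}$ can be chosen to make $\|y\|=D$.

Let $w:=qy+\varepsilon e_0$. Then $w-q^{-1}e_0=qy-e_0$ and $y-w=\varepsilon(qy-e_0)$.
Since
$$
\|qy-e_0\|^2=1-qD^2-q\Delta=\nu^2,
$$
relations \eqref{yw} hold.

Next we compute the terms of \eqref{Phi}. One has
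$$
\|y-e_0\|^2-\|qy-e_0\|^2=(1-q)\big[(1+q)D^2-2y_0\big]=-(1-q)\Delta .
$$
For $1\le k\le N$ one has $\ell(e_k)=y_k-qy_{k+1}=tv_k$. Therefore
$\ell(\xi)=t\langle\xi,v\rangle+\lambda\xi_0$, where
$$
\lambda:=\ell(e_0)-tv_0=(1-qr)y_0-(1-r)-qstN-tv_0 .
$$
Since $x\perp v$, formula \eqref{Phi} becomes
\begin{equation}
\label{Phi2}
\Phi(x)=2tv_0-(1-q)\Delta+2\lambda(1-x_0).
\end{equation}

The choice of $r$ gives
$$
\tfrac12D\sqrt{1-q}\le s\le D\sqrt{1-q},\qquad 1-q\le1-qr\le\tfrac54(1-q).
$$
These inequalities and $Nq^N(1-q)\le1$ imply
\begin{equation}
\label{tv}
\frac{(1-q)D^2\kappa q^N}{20}\le tv_0\le\frac{(1-q)D^2}{8},\qquad
qstN\le\frac{(1-q)D^2}{8}.
\end{equation}
Since $y_0\ge D^2/2$, it follows that
$$
\lambda\ge(1-q)D^2\Big(\frac12-\frac14-\frac18-\frac18\Big)=0 .
$$
Finally, \eqref{Del} and \eqref{tv} give $2tv_0>(1-q)\Delta$. So $\Phi(x)>0$ by
\eqref{Phi2}. Lemma~\ref{hard} is proved.
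\end{proof}

\section{Main results}

\subsection{An iterative scheme}

Put
$$
n_0:=\Big\lceil\frac{2R}{\sigma\eta}\Big\rceil-1,\qquad
\beta_n:=\begin{cases}\frac{n+1}{n+2},& n<n_0,\\ 1,& n\ge n_0.\end{cases}
$$
Consider the scheme \eqref{scheme} with $u_0=0$ and
\begin{equation}
\label{par}
\begin{split}
a_n&:=\frac{1}{2\sigma}\bigg[\frac{1}{\beta_n}
\max\Big(1,\frac{\|u_n-2\sigma G(u_n)\|}{R}\Big)-1\bigg],\\
\gamma_n&:=\frac{2}{\sigma^{-1}+2a_n}.
\end{split}
\end{equation}
With $T:=I-2\sigma G$ the scheme takes the form
\begin{equation}
\label{form}
u_{n+1}=\frac{Tu_n}{1+2\sigma a_n}=\beta_nPTu_n .
\end{equation}
Thus all iterates lie in $B$. For $n\ge n_0$ the number $a_n$ is the least nonnegative
value that keeps $u_{n+1}$ there. Unlike the sequences in \cite{Ho}, it need not be
monotone in $n$. Let
$$
n_\delta:=\min\{n\ge n_0:\ \|G(u_n)\|\le\eta\}.
$$

\begin{theorem}
\label{upper}
Let $G$ be admissible and $m>0$. Then $n_\delta$ exists, and
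\begin{equation}
\label{ub}
n_\delta\le\Big\lceil\frac{2R}{\sigma\eta}\Big\rceil+
\Big\lceil\frac{\ln(1/m)}{\ln(1/q)}\Big\rceil .
\end{equation}
\end{theorem}

\begin{proof}
The map $T$ is nonexpansive on $B$. By \eqref{form} and Lemma~\ref{halpern} with $S=PT$,
$$
\|u_{n_0+1}-u_{n_0}\|\le\frac{2R}{n_0+1}\le\frac{\varepsilon}{2}.
$$
Let $n\ge n_0+1$, and assume that $\|G(u_k)\|>\eta$ for $n_0\le k\le n$. Then
$\|u_k-Tu_k\|>\varepsilon$ for these $k$. Lemma~\ref{contr} with $x_k=u_{n_0+k}$ shows
that $Tu_{n-1}$ and $Tu_n$ lie outside $B$, and that
\begin{equation}
\label{up}
\|u_{n+1}-u_n\|<\varepsilon q^{\,n-n_0}.
\end{equation}
In particular, $\|u_n\|=R$, and \eqref{par} gives
$$
\gamma_n=\frac{2\sigma R}{\|Tu_n\|}\ge\frac{2\sigma R}{R+2\sigma\|G(u_n)\|}.
$$
From this and Lemma~\ref{sphere} one gets
\begin{equation}
\label{down}
\|u_{n+1}-u_n\|=\gamma_n\|G(u_n)+a_nu_n\|\ge
mR\,\frac{2\sigma\|G(u_n)\|}{R+2\sigma\|G(u_n)\|}\ge mq\varepsilon .
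\end{equation}
Inequalities \eqref{up} and \eqref{down} imply $m<q^{\,n-n_0-1}$. This is false when $n$
equals the right-hand side of \eqref{ub}. Theorem~\ref{upper} is proved.
\end{proof}

\begin{theorem}
\label{conv}
Let $F$ be locally $\sigma$-inverse monotone, let $y$ be the minimal-norm solution of
\eqref{eq}, and let $\|f_\delta-f\|\le\delta$. Fix $R>0$, $\sigma=\sigma_R$ and $C>0$,
and let $\eta=C\delta^\zeta$. Assume that either $R>\|y\|$ and $0<\zeta<1$, or $R=\|y\|$
and $0<\zeta<2/3$. Then $n_\delta$ exists for all small $\delta>0$, and
$$
\lim_{\delta\to0}\|u_{n_\delta}-y\|=0 .
$$
\end{theorem}

\begin{proof}
In the first case fix $D\in(\|y\|,R)$. Then $m$ tends to a positive limit as
$\delta\to0$. In the second case take $D=R$. Then $\kappa=\sqrt{1-q}$ is of order
$\delta^{\zeta/2}$, while $\nu=\delta^{1-\zeta}/C=o(\kappa)$. In both cases
Theorem~\ref{upper} gives $n_\delta=O(\delta^{-\zeta}\ln(1/\delta))$. Hence
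$\delta n_\delta\to0$.

Let $T_0:=I-2\sigma(F-f)$. Every solution of \eqref{eq} in $B$ is a fixed point of
$PT_0$. Conversely, if $u=PT_0u$, then
$$
\|u-y\|^2+\|u-T_0u\|^2\le\|T_0u-y\|^2\le\|u-y\|^2,
$$
so $F(u)=f$. Therefore the sequence $h_n$ of Lemma~\ref{halpern} with $S=PT_0$, which
does not depend on $\delta$, converges to $y$.

For $u,v\in B$ one has $\|PTu-PT_0v\|\le\|u-v\|+2\sigma\delta$. Use this with $v=h_n$
for $n<n_0$, and with $v=y$ for $n\ge n_0$. One obtains
$$
\|u_{n_\delta}-y\|\le\|h_{n_0}-y\|+2\sigma\delta n_\delta .
$$
Both terms tend to zero, since $n_0\to\infty$. Theorem~\ref{conv} is proved.
\end{proof}

\subsection{Lower bounds for arbitrary methods}

\begin{theorem}
\label{lower}
Let $\dim H=\infty$, $N\ge1$, and assume that
$$
m\le\frac{D^2}{20R^2}\,q^{N+2}.
$$
Then for every deterministic or randomized method with $N$ evaluations, and every
$p\in(0,1]$, there is an admissible operator on which the method succeeds with
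probability less than $p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{wall} it is enough to consider methods whose points lie in $B$. Take
$K_k$, $A$, $y$ and $w$ from Lemma~\ref{hard}. Choose an orthonormal basis
$b_1,\dots,b_{N+3}$ of $\mathbb{R}^{N+3}$ such that $b_1,\dots,b_k$ span $K_k$ for
$k\le N+1$. For $\tau>0$ put
$$
\chi(t):=\operatorname{sign}(t)\max(|t|-\tau,0),\qquad
Qx:=\sum_i\chi(\langle x,b_i\rangle)b_i .
$$
The map $Q$ is nonexpansive, $\|Qx\|\le\|x\|$, and $\|Qx-x\|\le\tau\sqrt{N+3}$. Let
$$
X:=\{x:\ \|x\|\le R,\ Qx\in K_N\}.
$$
The inequalities \eqref{two} are strict on a compact set. So one can fix $\tau$ so small
that
\begin{equation}
\label{rob}
\|x-AQx\|>\varepsilon,\qquad \|AQx-w\|<\|x-y\|,\qquad\forall x\in X .
\end{equation}
In particular $y\notin X$, and the map that equals $AQ$ on $X$ and sends $y$ to $w$ is
nonexpansive. Let $\hat A$ be a nonexpansive extension of it to $\mathbb{R}^{N+3}$.

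Given orthonormal vectors $z_1,\dots,z_{N+3}\in H$, define an isometry $J$ by $Jb_i=z_i$
and put
$$
G:=\frac{I-J\hat AJ^*}{2\sigma}.
$$
This operator satisfies \eqref{sim} on $H$ with the constant $\sigma$. By \eqref{yw},
$\|Jy\|=D$ and $\|G(Jy)\|\le\delta$. So $G$ is admissible, with $F=G$ and $f_\delta=0$.
By \eqref{rob},
\begin{equation}
\label{fail}
\|G(u)\|\ge\|J^*G(u)\|>\eta\qquad\text{whenever }J^*u\in X .
\end{equation}

{\it Let us choose the vectors $z_i$.} They will not depend on the seed. Observe first
that if $u$ is a random point of $B$ and $(\varphi_i)$ is an orthonormal sequence, then
$\sum_i\mathbb{E}\langle u,\varphi_i\rangle^2\le R^2$. Hence
$\langle u,\varphi_i\rangle\to0$ in probability.

We construct a simulated run of the method, starting from its first point $u_0$. Suppose
that $z_1,\dots,z_k$ and the random points $u_0,\dots,u_k$ are defined, where
$0\le k\le N$. By the observation, there is a unit vector $z_{k+1}$, orthogonal to
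$z_1,\dots,z_k$, with
$$
\mathbb{P}\Big(\max_{j\le k}|\langle u_j,z_{k+1}\rangle|>\tau\Big)<\frac{p}{N+3}.
$$
Put
$$
x^{(k)}:=\sum_{i\le k}\chi(\langle u_k,z_i\rangle)b_i\in K_k .
$$
Since $Ax^{(k)}\in K_{k+1}$, the vector $JAx^{(k)}$ involves only $z_1,\dots,z_{k+1}$. If
$k<N$, give the method the value $(u_k-JAx^{(k)})/(2\sigma)$ and let $u_{k+1}$ be its
next point. At the end choose $z_{N+2}$ and $z_{N+3}$ in the same way as $z_{N+1}$.

With probability greater than $1-p$ one has $|\langle u_j,z_i\rangle|\le\tau$ for all
$j\le N$ and $i>j$. On this event $QJ^*u_k=x^{(k)}$ for every $k\le N$. Thus
$J^*u_k\in X$, and every value given to the method equals $G(u_k)$. So the simulated run
is the true run on $G$, and it fails by \eqref{fail}. Theorem~\ref{lower} is proved.
\end{proof}

\begin{corollary}
\label{cor}
Let $\dim H=\infty$. Then $N_*<\infty$ if and only if $R>R_c$, and in this case
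\eqref{main} holds. If $\sigma,D,\delta,\eta$ are fixed and $R_c\ge D$, then
\begin{equation}
\label{blow}
N_*=\frac{\ln\frac{1}{R-R_c}}{\ln\big(1+\frac{2\sigma\eta}{R_c}\big)}+O(1)
\qquad\text{as }R\searrow R_c .
\end{equation}
The same statements hold if $N_*$ is defined by randomized methods that succeed on every
admissible operator with probability at least $p$, for any fixed $p\in(0,1]$.
\end{corollary}

\begin{proof}
If $m\le0$, then Theorem~\ref{lower} applies to every $N\ge1$, so $N_*=\infty$.

Let $m>0$. The upper bound in \eqref{main} follows from Theorem~\ref{upper}: the method
returns $u_{n_\delta}$, and the last iterate allowed by \eqref{ub} need not be tested.
The hypothesis of Theorem~\ref{lower} must fail for $N=N_*+1$. Hence
$q^{N_*+3}<20R^2m/D^2$, which gives the lower bound.

Finally, $m$ and $q$ are smooth functions of $R$ near $R_c$, and $m$ has a simple zero
there. So \eqref{blow} follows from \eqref{main}. Corollary~\ref{cor} is proved.
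\end{proof}

In finite dimension $N_*$ is always finite. Indeed, every $\sigma(\eta-\delta)$-net in
$B(0,D)\subset\mathbb{R}^d$ contains a point that satisfies \eqref{dp}, and there is
such a net with at most $\big(1+\frac{2D}{\sigma(\eta-\delta)}\big)^d$ points. Above the
critical radius the bound \eqref{ub} does not depend on $d$. Below it, exponential
growth in $d$ cannot be avoided.

\begin{theorem}
\label{dim}
Let $H=\mathbb{R}^d$, $d\ge3$, and $D\le R<R_c$. Suppose that a method with $N$
evaluations succeeds with probability at least $p$ on every admissible operator that
coincides on $B$ with the gradient of a convex function. Then
$$
N+1\ge p\exp\Big(\frac{(d-1)\Delta^2}{8R^2D^2}\Big),
$$
where $\Delta<0$ is defined in \eqref{not}.
\end{theorem}

\begin{proof}
By Lemma~\ref{wall} we may assume that the points of the method lie in $B$. Let $q'$ and
$\Delta'$ be the values of $q$ and $\Delta$ for a level $\eta'>\eta$, taken so close to
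$\eta$ that $\Delta'<0$. Since $\Delta'>-D^2$, the number
$$
y_0:=\frac{(1+q')D^2+\Delta'}{2R}
$$
lies in $(0,D)$. Fix a unit vector $e$. For a unit vector $v\perp e$ put
$y:=y_0e+\sqrt{D^2-y_0^2}\,v$ and
$$
G_v(u):=-\eta'e+\frac{1}{\sigma D^2}
\max\Big(\langle u,y\rangle-\frac{1+q'}{2}D^2,\,0\Big)\,y .
$$
This is a $\sigma^{-1}$-Lipschitz gradient of a convex function. One has
$$
G_v(y)=\eta'\Big(\frac{q'y}{R}-e\Big),\qquad
\|G_v(y)\|^2=\eta'^2\Big(1-\frac{q'(D^2+\Delta')}{R^2}\Big)=\delta^2 .
$$
So $G_v$ is admissible. If $u\in B$ and $\langle u,v\rangle\le|\Delta'|/(2D)$, then
$$
\langle u,y\rangle\le Ry_0+\frac{|\Delta'|}{2}=\frac{1+q'}{2}D^2,
$$
and hence $G_v(u)=-\eta'e$.

Let $u_0,\dots,u_N$ be the points produced when all answers equal $-\eta'e$. They do not
depend on $v$. The method can succeed on $G_v$ only if
$\langle u_k,v\rangle>|\Delta'|/(2D)$ for some $k$.

Choose $v$ uniformly on the unit sphere of $e^\perp$. For a unit vector $z\in e^\perp$
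and $t>0$ one has $\mathbb{P}(\langle z,v\rangle\ge t)\le\exp(-(d-1)t^2/2)$ (see
\cite[Lemma 2.2]{Ba}). Therefore
$$
p\le(N+1)\exp\Big(-\frac{(d-1)\Delta'^2}{8R^2D^2}\Big).
$$
Now let $\eta'\searrow\eta$. Theorem~\ref{dim} is proved.
\end{proof}

\subsection{An algorithm}

Suppose that a bound $D$ for the norm of a solution is known. Theorem~\ref{upper} leads
to the following procedure.

\begin{enumerate}
\item Choose $\eta>\delta$ and $R>D\eta/\sqrt{\eta^2-\delta^2}$.
\item Find a constant $\sigma$ for which \eqref{sim} holds on $B(0,R)$.
\item Run \eqref{scheme} from $u_0=0$ with the parameters \eqref{par}, and return
$u_{n_\delta}$.
\end{enumerate}

The first step does not involve $\sigma_R$, and it guarantees that
$$
m>\sqrt{1-D^2/R^2}-\delta/\eta>0 .
$$
So the radius can be fixed before the constant is estimated, and the number of steps is
then bounded by \eqref{ub}.

\section{Examples}

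In this section $\dim H=\infty$, and $\sigma$, $D$ and $R$ are fixed. All the formulas
follow from Corollary~\ref{cor} and the relation $\ln(1/q)=2\sigma\eta/R+O(\eta^2)$.

{\it The classical discrepancy principle.} Let $\eta=C\delta$ with $C>1$, and put
$$
R_C:=\frac{CD}{\sqrt{C^2-1}} .
$$
As $\delta\to0$, the number $m$ tends to $\sqrt{1-D^2/R^2}-1/C$. Hence $N_*=\infty$ for
all small $\delta$ if $R<R_C$, and $N_*=O(1/\delta)$ if $R>R_C$. If $R=R_C$, then
$\kappa^2-\nu^2=(1-q)D^2/R^2$. So $m$ is of order $\delta$, and
$$
N_*=\frac{D}{2\sigma\delta\sqrt{C^2-1}}\ln\frac1\delta+O\Big(\frac1\delta\Big).
$$
Table~\ref{table} shows how the required radius grows as $C$ approaches $1$.

\begin{table}[ht]
\caption{The limiting critical radius for $\eta=C\delta$.}
\label{table}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$C$ & 2 & 1.5 & 1.1 & 1.01\\
\hline
$R_C/D$ & 1.15 & 1.34 & 2.40 & 7.12\\
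\hline
\end{tabular}
\end{table}

{\it The smallest ball, exact data.} Let $R=D$ and $\delta=0$. Then $m=\sqrt{1-q}$, and
\begin{equation}
\label{exact}
N_*=\frac{D}{4\sigma\eta}\ln\frac1\eta+O\Big(\frac1\eta\Big)\qquad\text{as }\eta\to0 .
\end{equation}
For every fixed $R>D$ one has $N_*=O(1/\eta)$ instead.

{\it The smallest ball, noisy data.} Let $R=D$ and $\eta=C\delta^\zeta>\delta$, where
$0<\zeta\le1$. Then $N_*$ is finite exactly when
$$
2\sigma\eta^3>\delta^2(D+2\sigma\eta).
$$
For small $\delta$ this holds if $\zeta<2/3$ and fails if $\zeta>2/3$. For $\zeta=2/3$ it
holds for small $\delta$ if and only if $2\sigma C^3>D$. When $\zeta<2/3$ one has
$m\sim\sqrt{1-q}$, so \eqref{exact} remains valid. By Theorem~\ref{conv}, the scheme that
attains this cost also converges to the minimal-norm solution.

Our lower bounds use the fact that the constants on larger balls are not prescribed. The
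optimal cost when the whole function $R\mapsto\sigma_R$ is known is not determined here.

\end{document}
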